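# Dimension-Free Estimates and a Polynomial-Time Approximation Scheme for the Trace Distance between Gaussian Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace distance $D$ between two Gaussian states of $n$ bosonic modes measures how well they can be distinguished, but it has no known closed form. Available estimates lose factors that depend on $n$ or on the states, and available algorithms for general pairs take time exponential in $n$. We define a quantity $\Delta$ by a convex program in the means and covariance matrices, and prove that
$$\tfrac1{39}\min\{1,\Delta\}\le D\le\min\{1,5\Delta\}$$
for all Gaussian states. We then give a deterministic algorithm that computes $D$ within a factor $1\pm\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$, where $L$ is the input length. Neither result restricts the number of modes, the energy, the squeezing, or the purity. Both start from the fact that a Gaussian perturbation is described by a single quadratic polynomial.

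## I. Introduction

Gaussian states are the quantum counterparts of multivariate Gaussian distributions. They are central to quantum optics, communication, and sensing, and each is specified by a mean vector and a covariance matrix [1]. The optimal error probability for distinguishing two equally likely states $\rho$ and $\sigma$ is $(1-D)/2$, where $D=\frac12\|\rho-\sigma\|_1$ is the trace distance. However, $\rho-\sigma$ is not Gaussian and acts on an infinite-dimensional space. This makes $D$ difficult to estimate or compute.

The classical problem is well understood. The total variation distance between Gaussian distributions is known up to universal constants [2], [3], and it can be approximated to small relative error in polynomial time [4]. For Gaussian states, a series of recent papers gives bounds in terms of moments [5]–[9], but the upper and lower bounds do not match in general. The algorithm in [10] reaches any prescribed additive accuracy, at a cost exponential in the number of modes.

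**Research Question.** These gaps lead us to ask: *Can the trace distance between Gaussian states be read from their moments up to a universal constant, and can it be approximated in polynomial time?*

We answer both parts affirmatively. Our approach has parallels with the work of Pan *et al.* [11] on the stability of Kullback–Leibler (KL) divergence. They use the fact that the log-ratio of two Gaussian densities is a quadratic polynomial, whose expectation involves only two moments. They control this polynomial by whitening the covariance and estimating a log-determinant.

Density operators need not commute, so we take the log-ratio of their characteristic functions, which is again a quadratic polynomial. It defines a tangent operator whose trace norm we estimate with quadratic observables and a log-determinant bound. All higher-order terms are controlled by powers of this norm. A small perturbation can therefore be magnified while its trace distance scales almost linearly, which reduces relative approximation to additive approximation.

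We make three contributions.

1. We characterize the trace distance between Gaussian states up to universal constants (Theorem 1).
2. We approximate the trace distance between *any* two states, to additive error $\delta$, using $2^{\mathrm{poly}(1/\delta)}$ traces of products of their complex powers (Lemma 6).
3. We combine these results into a polynomial-time approximation scheme with relative error for Gaussian states (Theorem 2).

Section II discusses earlier work, and Section III fixes notation and states the problem. Section IV contains the results. Section V gives examples and limitations, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

**Classical Gaussian Distributions.** Relaxed triangle inequalities for KL divergence between Gaussians appear in [12], [13]. Pan *et al.* [11] allow one of the three distributions to be arbitrary. The total variation distance is comparable to the Frobenius norm of the whitened perturbation, truncated at one [2], [3]. The algorithm in [4] first transforms both distributions into product distributions. Two Gaussian states generally cannot be put into product form by a common Gaussian unitary.

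**Distances between Gaussian States.** The squared fidelity $\mathcal F$ has a closed form [14] and satisfies $1-\sqrt{\mathcal F}\le D\le\sqrt{1-\mathcal F}$ [15]. The ratio of these bounds is unbounded as $\mathcal F\to1$. Moment bounds were obtained by Mele *et al.* [5], Holevo [6], and Bittel *et al.* [7], with an energy-independent upper bound in [8]. Chen *et al.* [9] compare $D$ with the total variation distance between Wigner functions. Those two quantities can differ by a factor of order $\sqrt n$. To our knowledge, neither a dimension-free two-sided estimate nor a polynomial-time approximation scheme was previously available for general pairs.

**Techniques.** Several of our tools are established. The representation of Gaussian derivatives by quadratic observables is the symmetric logarithmic derivative of [16]. Beam-splitter convolution goes back to [17]. Our norm combines a trace norm and a Hilbert norm, as in noncommutative Rosenthal inequalities [18]. Lemma 5 counts eigenvalues in the manner of the Birman–Schwinger principle [19]. Expectations of products of complex powers are known to determine a pair of faithful states up to statistical equivalence [20], and Lemma 6 is a quantitative counterpart for the trace distance. Powers of Gaussian states were used to compute Rényi divergences in [21].

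## III. Background and Research Problem

Let $R=(R_1,\dots,R_{2n})$ be the position and momentum operators on $L^2(\mathbb R^n)$, with $[R_j,R_k]=i\Omega_{jk}$. A trace-class operator $A$ is determined by its characteristic function $\chi^R_A(\xi)=\operatorname{Tr}(Ae^{i\xi^\top R})$, and $|\chi_A^R|\le\|A\|_1$. The Gaussian state with mean $m$ and covariance $V$ has characteristic function $\exp(im^\top\xi-\frac12\xi^\top V\xi)$. It exists exactly when $V+\frac i2\Omega\succeq0$, which forces $V\succ0$ [1].

We use three standard facts.

* **(F1)** A Gaussian state multiplied on either side by polynomials in $R$ is trace class and has a Schwartz characteristic function. For such an operator $A$, the trace against a Weyl operator is the integral of its symbol against the Wigner function of $A$ [22].
* **(F2)** If $w_1^2+\dots+w_k^2=1$, there is a channel $\Phi_w$ with $\chi^R_{\Phi_w(A_1\otimes\cdots\otimes A_k)}(\xi)=\prod_j\chi^R_{A_j}(w_j\xi)$. It mixes the $k$ systems by an orthogonal matrix with first row $w$ and keeps the first output [1], [17]. In particular, $\|\Phi_w(A_1\otimes\cdots\otimes A_k)\|_1\le\prod_j\|A_j\|_1$.
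* **(F3)** If $Q$ is real symmetric and $\det(I+\frac12\Omega Q)\ne0$, then $r\mapsto|\det(I+\frac12\Omega Q)|^{1/2}e^{ir^\top Qr/2}$ is the Weyl symbol of a unitary operator [23], [24].

Let $\rho$ and $\sigma$ have parameters $(m,V)$ and $(m',V')$. Displacing both states, we assume $m=0$. Define the whitened quantities
$$a=V^{-1/2}(m'-m),\qquad E=V^{-1/2}V'V^{-1/2}-I,\qquad J=\tfrac i2V^{-1/2}\Omega V^{-1/2}.$$
The matrix $J$ is Hermitian, $J^\top=-J$, and $-I\preceq J\preceq I$. Put $X=V^{-1/2}R$ and $\chi_A(\xi)=\operatorname{Tr}(Ae^{i\xi^\top X})$. Then
$$\chi_\rho(\xi)=e^{-\|\xi\|^2/2},\qquad \chi_\sigma=e^{\ell_{a,E}}\chi_\rho,\qquad \ell_{a,E}(\xi)=ia^\top\xi-\tfrac12\xi^\top E\xi. \tag{1}$$

With $\rho$ fixed, we call a pair $(a,E)$ *admissible* if $I+J+E\succeq0$. In that case (1) defines a Gaussian state, denoted by $\rho_{a,E}$.

Throughout, $M$ and $E$ are real symmetric $2n\times2n$ matrices. Define
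$$q(M)=\operatorname{Tr}(M^2)-\operatorname{Tr}(MJMJ),$$
$$N(E)=\max\{\operatorname{Tr}(ME):\ \|M\|_{\rm op}\le1,\ q(M)\le1\},\qquad \Delta=\|a\|+N(E). \tag{2}$$
When $a=0$, the observable $X^\top MX$ changes its mean by $\operatorname{Tr}(ME)$ between the two states. Its variance under $\rho$ is $2q(M)$. Thus $N(E)$ is the largest change of mean among quadratic observables with bounded coefficients and bounded variance.

**Research Question.** In this notation, we ask: *Is $D$ comparable to $\min\{1,\Delta\}$, and can $D$ be computed to any fixed relative accuracy in time polynomial in the length of $(m,V,m',V')$?*

## IV. Theoretical Results

**Overview.** Lemmas 1 and 2 identify $\Delta$ with the norm of a tangent operator, up to constants. Lemma 3 bounds the error of the tangent approximation. Together they give Theorem 1.

Lemmas 5–7 give an algorithm with additive error. Lemma 4 allows a small perturbation to be magnified without violating admissibility. Combining these facts gives Theorem 2.

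### A. Preliminary Lemmas

The first lemma records the properties of the convex program. Write $S=(I-J^2)^{1/2}$ and $\mathcal LM=M-JMJ$.

**Lemma 1.** *We have*
$$q(M)=\|SM\|_F^2+\tfrac12\|[M,J]\|_F^2,\qquad (1-\|J\|_{\rm op}^2)\|M\|_F^2\le q(M)\le2\|M\|_F^2 .$$
*If $\varphi$ is real and $c$-Lipschitz on an interval containing $0$ and the spectrum of $M$, with $\varphi(0)=0$, then $q(\varphi(M))\le c^2q(M)$. Moreover, $N$ is a norm, $\|E\|_F/\sqrt2\le N(E)\le\|E\|_1$, and*
$$N(E)=\min\{\|E_1\|_1+\sqrt{q(M)}:\ E=E_1+\mathcal LM\}. \tag{3}$$

*Proof.* See Appendix A. ∎

The next lemma turns the polynomial $\ell_{a,E}$ into an operator.

**Lemma 2.** *For every pair $(a,E)$, admissible or not, there is a unique trace-class operator $T_{a,E}$ with characteristic function $\ell_{a,E}\chi_\rho$. It is linear in $(a,E)$, and $\|T_{sa,E}\|_1\le\|T_{a,E}\|_1$ for $0\le s\le1$. Furthermore,*
$$\tfrac1{13}\big(\|a\|+N(E)\big)\le\|T_{a,E}\|_1\le\tfrac65\big(\|a\|+N(E)\big).$$

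*Proof.* See Appendix B. ∎

The tangent approximation is accurate uniformly over all Gaussian states, including pure ones.

**Lemma 3.** *Let $(a,E)$ be admissible and $\tau=\|T_{a,E}\|_1<1/e$. Then*
$$\|\rho_{a,E}-\rho-T_{a,E}\|_1\le\frac{2\tau^2}{1-e\tau}.$$
*The right-hand side is at most $3\tau^2$ when $\tau\le1/9$.*

*Proof.* See Appendix C. ∎

A perturbation that is small in the norm $N$ is also close to being admissible. Here $A_-\succeq0$ denotes the negative part of $A$.

**Lemma 4.** *If $N(E)\le1$, then $\operatorname{Tr}(I+J+E)_-\le N(E)$.*

*Proof.* See Appendix D. ∎

### B. Traces of Complex Powers Approximate the Distance

In Lemmas 5 and 6, $\rho$ and $\sigma$ are arbitrary states on a separable Hilbert space. Let $\#(A>x)$ be the dimension of the spectral subspace of $A$ above $x$. For $c>0$, put
$$f(x)=\frac{x}{1+x},\qquad Z_c=f(\rho/c)-\tfrac12f(\sigma/(2c)).$$
The operator $Z_c$ is trace class and has spectrum in $[-\frac12,1]$.

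**Lemma 5.** *For $0<\theta\le1/8$,*
$$\int_0^\infty\#(Z_c>\tfrac12)\,dc=D,\qquad \int_0^\infty\#(Z_c>\tfrac12-\theta^2)\,dc\le D+4\theta,\qquad \int_0^\infty\operatorname{Tr}Z_c^2\,dc\le\tfrac98 .$$

*Proof.* See Appendix E. ∎

A *word trace* of length $k\ge2$ is a number
$$\Gamma(z)=\operatorname{Tr}(\omega_1^{z_1}\cdots\omega_k^{z_k}),\qquad \omega_j\in\{\rho,\sigma/2\},\quad \operatorname{Re}z_j=1/k,$$
where $0^z=0$.

**Lemma 6.** *For $0<\delta<1$, a deterministic algorithm computes $D$ to additive error $\delta$ in time $2^{\mathrm{poly}(1/\delta)}$, given the values of $2^{\mathrm{poly}(1/\delta)}$ word traces to accuracy $2^{-\mathrm{poly}(1/\delta)}$. The word lengths, and the moduli and bit lengths of the exponents, are at most $\mathrm{poly}(1/\delta)$. These polynomials do not depend on the states or the dimension.*

*Proof.* See Appendix F. ∎

**Lemma 7.** *Let $\rho$ and $\sigma$ be Gaussian with rational parameters of total length $L$. A word trace of length $k$ with rational exponents can be computed to accuracy $2^{-b}$ in time polynomial in $L$, $k$, $b$, and the moduli and bit lengths of the exponents.*

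*Proof.* See Appendix G. ∎

### C. The Dimension-Free Estimate and the Approximation Scheme

We can now state the two main theorems.

**Theorem 1.** *For every $n$ and every pair of $n$-mode Gaussian states,*
$$\frac1{39}\min\{1,\Delta\}\le\frac12\|\rho-\sigma\|_1\le\min\{1,5\Delta\}.$$

**Theorem 2.** *There is a deterministic algorithm that takes the rational means and covariance matrices of two Gaussian states, of total length $L$, and an accuracy $\epsilon\in(0,1)$. It returns $\widehat D$ with*
$$|\widehat D-D|\le\epsilon D$$
*in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$.*

*Proof of Theorem 1.* Put $\tau=\|T_{a,E}\|_1$. Lemma 2 gives $\Delta/13\le\tau\le6\Delta/5$.

**Step 1. The upper bound.** If $\tau\le1/4$, the remainder in Lemma 3 is at most $2\tau$, so $D\le3\tau/2$. Otherwise $D\le1<4\tau$. In both cases $D\le4\tau\le5\Delta$.

**Step 2. The lower bound for small perturbations.** If $\tau\le1/9$, Lemma 3 gives
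$$D\ge\tfrac12(\tau-3\tau^2)\ge\tau/3\ge\Delta/39 .$$

**Step 3. The lower bound for large perturbations.** Suppose $\tau>1/9$. By continuity, there is $t\in(0,1)$ with $\|T_{\sqrt t\,a,\,tE}\|_1=1/9$. Take $w=(\sqrt t,\sqrt{1-t})$. By (1) and (F2), the channel $A\mapsto\Phi_w(A\otimes\rho)$ fixes $\rho$ and sends $\sigma$ to $\rho_{\sqrt t\,a,\,tE}$. Channels do not increase trace distance. Applying Step 2 to the two outputs gives $D\ge1/27$. ∎

*Proof of Theorem 2.* If the two sets of parameters coincide, return $0$. Otherwise $\Delta\ge2^{-\mathrm{poly}(L)}$, since the input is rational and $N(E)\ge\|E\|_F/\sqrt2$. We may assume that $1/\epsilon$ is an integer. Set $\eta=\epsilon/5000$.

By Lemmas 6 and 7, the trace distance of any Gaussian pair with rational parameters can be computed to additive error $\eta^2$ in time $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in their length.

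**Step 1. Estimating $\Delta$.** The feasible set in (2) is convex. It contains the Frobenius ball of radius $1/\sqrt2$ about the origin and lies in the ball of radius $\sqrt{2n}$. Approximate membership can be decided in polynomial time. The ellipsoid method [25] therefore gives, in polynomial time, a rational $\widehat\Delta$ with $\Delta\le\widehat\Delta\le2\Delta$.

If $\widehat\Delta\ge\eta$, Theorem 1 gives $D\ge\eta/78$. An additive error $\eta^2$ is then a relative error of at most $78\eta\le\epsilon$, and we are done.

From now on, assume $\widehat\Delta<\eta$ and put $\lambda=\eta/\widehat\Delta>1$. Then
$$\eta/2\le\lambda\Delta\le\eta,\qquad \lambda D\ge\eta/78. \tag{4}$$

**Step 2. Magnifying the perturbation.** The pair $(\lambda a,\lambda E)$ need not be admissible. We repair this by adding the same noise to both states.

Let $K=(I+J+\lambda E)_-$. Lemma 4 gives $\operatorname{Tr}K\le\eta$, and $K+K^\top$ is real and positive semidefinite. By rounding, compute a rational symmetric matrix $Y$ such that $F=V^{-1/2}YV^{-1/2}$ satisfies
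$$\Big\|F-K-K^\top-\frac\eta{4n}I\Big\|_{\rm op}\le\frac\eta{4n}.$$
This requires only $\mathrm{poly}(L,\log(1/\epsilon))$ bits. We obtain $F\succeq K+K^\top$ and $N(F)\le\operatorname{Tr}F\le3\eta$.

Both $(0,F)$ and $(\lambda a,\lambda E+F)$ are admissible. Put
$$\rho'=\rho_{0,F},\qquad \sigma'=\rho_{\lambda a,\lambda E+F},\qquad D'=\tfrac12\|\rho'-\sigma'\|_1 .$$
These states have the rational parameters $(0,V+Y)$ and $(\lambda(m'-m),\,V+Y+\lambda(V'-V))$.

**Step 3. Comparing the two distances.** Let $\tau=\|T_{a,E}\|_1$. By Lemma 2 and (4),
$$\lambda\tau\le1.2\eta,\qquad \|T_{0,F}\|_1\le3.6\eta,\qquad \|T_{\lambda a,\lambda E+F}\|_1\le4.8\eta .$$
All three numbers are below $1/9$. By linearity, $T_{\lambda a,\lambda E+F}-T_{0,F}=\lambda T_{a,E}$, so the added noise cancels to first order. Applying Lemma 3 to $\rho'$, $\sigma'$, and $\sigma$ gives
$$|2D'-\lambda\tau|\le3(3.6^2+4.8^2)\eta^2=108\eta^2,\qquad |2\lambda D-\lambda\tau|\le3\lambda\tau^2\le3(\lambda\tau)^2\le5\eta^2 .$$
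Hence $|D'-\lambda D|\le57\eta^2$.

**Step 4. Producing the output.** Compute $D'$ to additive error $\eta^2$ and divide by $\lambda$. By (4), the relative error is at most
$$\frac{58\eta^2}{\eta/78}=4524\,\eta\le\epsilon .\qquad ∎$$

**Tightness.** The pair $(a,E)$ determines the two Wigner functions up to a common affine map. In the classical setting it therefore determines the distance. The next proposition shows that this fails for quantum states.

**Proposition 1.** *No function of $(a,E)$ alone approximates $D$ within a universal constant. Theorem 1 fails, for any choice of constants, if either constraint in (2) is removed.*

*Proof.* Take $a=0$ and $E=2xI$ with $x>0$.

If $V=I/2$, then $\rho$ is the vacuum and $\sigma$ is thermal with mean photon number $x$ per mode. Hence $D=1-(1+x)^{-n}$.

If $V=I$, then $\|J\|_{\rm op}=1/2$. Lemma 1 gives $N(E)\le\frac2{\sqrt3}\|E\|_F$, so $D\le17x\sqrt n$.

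At $x=1/n$, the first distance is at least $1/2$ and the second is at most $17/\sqrt n$. This proves the first claim. Without the constraint on $q$, the value of (2) would be $\|E\|_1$, a function of $E$ alone. Without the operator norm constraint, the value would be infinite in the first example for every $x>0$, because $q(I)=0$ there. Yet $D\to0$ as $x\to0$. ∎

### D. Corollaries

#### 1) Closed Forms

The convex program can be estimated explicitly at both extremes of purity.

**Corollary 1.** *The following hold, where $\asymp$ denotes equality up to constant factors.*

*(i) If $\rho$ is pure and $E_\pm=\frac12(E\pm JEJ)$, then $D\asymp\min\{1,\|a\|+\|E_+\|_1+\|E_-\|_F\}$, with universal constants.*

*(ii) If all symplectic eigenvalues of $V$ are at least $\nu_0>1/2$, then $D\asymp\min\{1,\|a\|+\|E\|_F\}$, with constants depending only on $\nu_0$.*

*Proof.* The eigenvalues of $J$ are $\pm1/(2\nu_i)$, where the $\nu_i$ are the symplectic eigenvalues. Part (ii) follows from Lemma 1 and Theorem 1.

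In part (i), $J^2=I$. The splitting $M=M_++M_-$ is then orthogonal, with $q(M)=2\|M_-\|_F^2$ and $\|M_+\|_{\rm op}\le\|M\|_{\rm op}$. Thus $N(E)\le\|E_+\|_1+\|E_-\|_F/\sqrt2$. The feasible choices $M=\operatorname{sign}(E_+)$ and $M=E_-/(\sqrt2\|E_-\|_F)$ attain the two terms separately. Now apply Theorem 1. ∎

#### 2) Product States

The additive algorithm also applies outside the Gaussian family.

**Corollary 2.** *Let $\rho=\bigotimes_i\rho_i$ and $\sigma=\bigotimes_i\sigma_i$, with the factors given as rational density matrices of total length $L$. Their trace distance can be computed to additive error $\delta$ in time $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(L)$.*

*Proof.* Apart from an explicit power of $2$, each word trace is a product of traces over the factors. Each of these has modulus at most one by Hölder's inequality and can be computed by diagonalization, as in Appendix G. Apply Lemma 6. ∎

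## V. Examples

### A. Perturbations of the Vacuum

The following one-mode examples have exact distances, so they provide an independent check of Theorem 1. In each case $\rho$ is the vacuum. The last column is the limit as the perturbation tends to zero.

| State $\sigma$ | $D$ | $\Delta$ | Limit of $D/\Delta$ |
|---|---|---|---|
| Coherent, amplitude $\alpha>0$ | $\sqrt{1-e^{-\alpha^2}}$ | $2\alpha$ | $1/2$ |
| Squeezed, parameter $r>0$ | $\sqrt{1-1/\cosh r}$ | $2r+O(r^2)$ | $1/(2\sqrt2)$ |
| Thermal, mean photon number $x$ | $x/(1+x)$ | $4x$ | $1/4$ |

In the first two rows $D=\sqrt{1-\mathcal F}$, while in the third $D=1-\mathcal F$. Fidelity therefore cannot determine $D$ up to a constant even for one mode. The quantity $\Delta$ has the correct order in all three cases.

### B. Discussion

Theorem 2 is a complexity result, and we report no numerical experiments. The exponent of $L$ does not depend on the accuracy, but the dependence on $1/\epsilon$ is far too large for practical use. We do not know whether time $\mathrm{poly}(L,1/\epsilon)$ is possible, as it is classically [4]. Theorem 1 requires only one semidefinite program of polynomial size. Its constants have not been optimized.

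## VI. Conclusion

The trace distance between bosonic Gaussian states is determined, up to universal constants, by the changes in the means of linear and quadratic observables. It can also be approximated to any fixed relative accuracy in polynomial time. Both results hold uniformly in the number of modes and over all pure and mixed Gaussian states. The optimal dependence of the running time on the accuracy remains open.

## References

[1] A. Serafini, *Quantum Continuous Variables*. CRC Press, 2017.

[2] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693.

[3] J. Arbas, H. Ashtiani, and C. Liaw, "Polynomial time and private learning of unbounded Gaussian mixture models," *ICML*, 2023.

[4] A. Bhattacharyya, W. Feng, and P. Srivastava, "Approximating the total variation distance between Gaussians," *AISTATS*, 2025.

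[5] F. A. Mele *et al.*, "Learning quantum states of continuous variable systems," arXiv:2405.01431.

[6] A. S. Holevo, "On estimates of trace-norm distance between quantum Gaussian states," preprint, 2024.

[7] L. Bittel, F. A. Mele, A. A. Mele, S. Tirone, and L. Lami, "Optimal estimates of trace distance between bosonic Gaussian states and applications to learning," *Quantum*, 2025.

[8] L. Bittel, F. A. Mele, J. Eisert, and A. A. Mele, "Energy-independent tomography of Gaussian states," preprint, 2025.

[9] S. Chen *et al.*, "Towards sample-optimal learning of bosonic Gaussian quantum states," preprint, 2026.

[10] F. A. Mele, G. Barbarino, V. Giovannetti, and M. Fanizza, "Achievable rates in non-asymptotic bosonic quantum communication," preprint, 2025.

[11] J. Pan, Y. Zhang, N. Hu, Z. Chen, J. Wang, and K. Li, "Worst-case optimal $\sqrt\epsilon$-rate stability of KL divergence under perturbations of Gaussian distributions," arXiv:2604.11026.

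[12] Y. Zhang *et al.*, "On the properties of Kullback–Leibler divergence between multivariate Gaussian distributions," *NeurIPS*, 2023.

[13] S. Xiao *et al.*, "Relaxed triangle inequality for Kullback–Leibler divergence between multivariate Gaussian distributions," arXiv:2602.02577.

[14] L. Banchi, S. L. Braunstein, and S. Pirandola, "Quantum fidelity for arbitrary Gaussian states," *Phys. Rev. Lett.*, 2015.

[15] C. A. Fuchs and J. van de Graaf, "Cryptographic distinguishability measures for quantum-mechanical states," *IEEE Trans. Inf. Theory*, 1999.

[16] A. Monras, "Phase space formalism for quantum estimation of Gaussian states," arXiv:1303.3682.

[17] C. D. Cushen and R. L. Hudson, "A quantum-mechanical central limit theorem," *J. Appl. Probab.*, 1971.

[18] M. Junge and Q. Xu, "Noncommutative Burkholder/Rosenthal inequalities," *Ann. Probab.*, 2003.

[19] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.

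[20] M. Guţă and A. Jenčová, "Local asymptotic normality in quantum statistics," *Commun. Math. Phys.*, 2007.

[21] K. P. Seshadreesan, L. Lami, and M. M. Wilde, "Rényi relative entropies of quantum Gaussian states," *J. Math. Phys.*, 2018.

[22] M. Keyl, J. Kiukas, and R. F. Werner, "Schwartz operators," *Rev. Math. Phys.*, 2016.

[23] B. Mehlig and M. Wilkinson, "Semiclassical trace formulae using coherent states," *Ann. Phys. (Leipzig)*, 2001.

[24] M. de Gosson, "On the Weyl representation of metaplectic operators," *Lett. Math. Phys.*, 2005.

[25] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[26] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

We have
$$\|SM\|_F^2=\operatorname{Tr}M^2-\operatorname{Tr}(M^2J^2),\qquad \tfrac12\|[M,J]\|_F^2=\operatorname{Tr}(M^2J^2)-\operatorname{Tr}(MJMJ).$$
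Adding these gives the formula for $q$. Its two bounds follow from $|\operatorname{Tr}(MJMJ)|\le\|J\|_{\rm op}^2\|M\|_F^2$.

In an eigenbasis of $M$, with eigenvalues $\mu_j$,
$$q(\varphi(M))=\sum_j\varphi(\mu_j)^2(S^2)_{jj}+\frac12\sum_{j,k}\big(\varphi(\mu_j)-\varphi(\mu_k)\big)^2|J_{jk}|^2 .$$
This proves the Lipschitz property.

The feasible set in (2) is convex and symmetric. It contains the Frobenius ball of radius $1/\sqrt2$ and lies in the operator norm unit ball. Hence $N$ is a norm with the stated bounds.

Finally, $\mathcal L$ is a positive semidefinite map on real symmetric matrices, and $q(M)=\operatorname{Tr}(M\,\mathcal LM)$. The support function of $\{q\le1\}$ equals $\sqrt{q(M)}$ at $\mathcal LM$ and is infinite outside the range of $\mathcal L$. The support function of the operator norm ball is the trace norm. Both sets contain $0$ in their interiors. The support function of their intersection is therefore the infimal convolution of the two, and the infimum is attained [26, Cor. 16.4.1]. This is (3). ∎

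### B. Proof of Lemma 2

Write $H\circ A=\frac12(HA+AH)$. All operator manipulations below are justified by (F1).

**Step 1. Constructing the operator.** Since $[X_j,X_k]=2J_{jk}$, the Weyl relations give
$$\chi_{X_jA}=-i\big(\partial_j+(J\xi)_j\big)\chi_A,\qquad \chi_{AX_j}=-i\big(\partial_j-(J\xi)_j\big)\chi_A. \tag{5}$$
In particular, $\chi_{X_j\circ A}=-i\partial_j\chi_A$. For a unit vector $u$ and $\Lambda=u^\top X$, it follows that
$$T_{a,0}=(a^\top X)\circ\rho,\qquad T_{0,uu^\top}=\tfrac12\big(\Lambda\circ(\Lambda\circ\rho)-\rho\big). \tag{6}$$
Diagonalizing $E$ proves existence. Uniqueness and linearity hold because the characteristic function determines the operator.

Conjugation by parity sends $T_{a,E}$ to $T_{-a,E}$, so their norms are equal. For $0\le s\le1$, the operator $T_{sa,E}$ is a convex combination of these two. Hence $\|T_{sa,E}\|_1\le\|T_{a,E}\|_1$.

**Step 2. The upper bound.** For a symmetric polynomial observable $H$, Cauchy–Schwarz gives
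$$\|H\circ\rho\|_1\le\|H\rho\|_1\le\sqrt{\operatorname{Tr}(\rho H^2)}.$$
Under $\rho$, the observable $\Lambda$ has a standard normal distribution. Using $\Lambda\circ(\Lambda\circ\rho)=\frac12\Lambda^2\circ\rho+\frac12\Lambda\rho\Lambda$ in (6), we get
$$\|T_{a,0}\|_1\le\|a\|,\qquad \|T_{0,uu^\top}\|_1\le\frac12\Big(\frac{\sqrt3+1}2+1\Big)\le\frac65 .$$
Therefore $\|T_{0,E_1}\|_1\le\frac65\|E_1\|_1$ for every real symmetric $E_1$.

Now let $H_M=X^\top MX-\operatorname{Tr}M$. Apply (5) twice on each side and average. The cross terms cancel, leaving
$$\chi_{H_M\circ A}=-\big(\partial^\top M\partial-\xi^\top JMJ\xi+\operatorname{Tr}M\big)\chi_A .$$
Taking $A=\rho$ shows that $H_M\circ\rho=2T_{0,\mathcal LM}$. Taking $A=T_{0,E}$ and $\xi=0$ shows that $\operatorname{Tr}(H_MT_{0,E})=\operatorname{Tr}(ME)$. Together these give $\operatorname{Tr}(\rho H_M^2)=2q(M)$, and so
$$\|T_{0,\mathcal LM}\|_1\le\sqrt{q(M)/2}.$$
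The optimal decomposition in (3) now yields $\|T_{a,E}\|_1\le\|a\|+\frac65N(E)$.

**Step 3. Testing against a unitary.** In whitened coordinates, the Wigner function of $T_{0,E}$ is the derivative at $t=0$ of the density of $\mathcal N(0,I+tE)$. Its integral against $e^{ix^\top Mx/2}$ is
$$\frac{d}{dt}\Big|_{t=0}\det\big(I-i(I+tE)M\big)^{-1/2}=\frac i2\det(I-iM)^{-1/2}\operatorname{Tr}\big(EM(I-iM)^{-1}\big).$$
Apply (F3) with $Q=V^{-1/2}MV^{-1/2}$, for which $\det(I+\frac12\Omega Q)=\det(I-iJM)$. Keeping the real part of the last trace gives, whenever $\kappa>0$,
$$\|T_{0,E}\|_1\ge\frac{\kappa^{1/4}}2\big|\operatorname{Tr}\big(EM(I+M^2)^{-1}\big)\big|,\qquad \kappa=\frac{|\det(I-iJM)|^2}{\det(I+M^2)}. \tag{7}$$

Let $M_0$ attain the maximum in (2). On $[-\frac14,\frac14]$, the function $y/(1+y^2)$ has derivative at least $4/5$, and its range contains $[-\frac15,\frac15]$. Hence there is a $\frac14$-Lipschitz function $\varphi$ on $[-1,1]$ with $\varphi(0)=0$ and $\varphi(x)/(1+\varphi(x)^2)=x/5$. Choose $M=\varphi(M_0)$. Then
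$$M(I+M^2)^{-1}=M_0/5,\qquad q(M)\le1/16,$$
where the inequality follows from Lemma 1.

**Step 4. Bounding the log-determinant.** We have
$$(I-iJM)^*(I-iJM)=I+M^2+i[M,J]-MS^2M .$$
Thus $\kappa=\det(I+C)$ for the Hermitian matrix
$$C=(I+M^2)^{-1/2}\big(i[M,J]-MS^2M\big)(I+M^2)^{-1/2}.$$
The commutator contributes nothing to $\operatorname{Tr}C$, because $M$ commutes with $(I+M^2)^{-1}$. By Lemma 1,
$$\operatorname{Tr}C\ge-\|SM\|_F^2\ge-\frac1{16},\qquad \|C\|_F\le\frac{\sqrt2}4+\frac1{16}<\frac12 .$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\log\kappa\ge-5/16$. Then (7) gives
$$\|T_{a,E}\|_1\ge\|T_{0,E}\|_1\ge\frac{e^{-5/64}}{10}N(E)\ge\frac{N(E)}{11}.$$

If $a\ne0$, the imaginary part of the characteristic function of $T_{a,E}$ at $\xi=a/\|a\|$ is $e^{-1/2}\|a\|$. Therefore
$$\|a\|+N(E)\le(\sqrt e+11)\|T_{a,E}\|_1\le13\|T_{a,E}\|_1 .\qquad ∎$$

### C. Proof of Lemma 3

For $k\ge1$, take $w=(k^{-1/2},\dots,k^{-1/2})$ and define
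$$T^{(k)}=\Phi_w\big(T_{\sqrt k\,a,\,kE}^{\otimes k}\big).$$
We have $\ell_{\sqrt k\,a,\,kE}(\xi/\sqrt k)=\ell_{a,E}(\xi)$ and $\chi_\rho(\xi/\sqrt k)^k=\chi_\rho(\xi)$. By (F2), the characteristic function of $T^{(k)}$ is $\ell_{a,E}^k\chi_\rho$.

Lemma 2 gives $\|T_{\sqrt k\,a,\,kE}\|_1=k\|T_{a/\sqrt k,\,E}\|_1\le k\tau$. Hence
$$\|T^{(k)}\|_1\le(k\tau)^k .$$
The sequence $k^k/k!$ equals $2$ at $k=2$, and its successive ratios are at most $e$. Thus $\rho+\sum_{k\ge1}T^{(k)}/k!$ converges in trace norm. Its characteristic function is $e^{\ell_{a,E}}\chi_\rho$, so it equals $\rho_{a,E}$. The terms with $k\ge2$ have total norm at most $2\tau^2\sum_{j\ge0}(e\tau)^j$. ∎

### D. Proof of Lemma 4

Take an optimal decomposition $E=E_1+\mathcal LM$ in (3). Put $G=I+J$ and $\bar G=I-J$. Both lie between $0$ and $2I$, and $\mathcal LM=\frac12(GM\bar G+\bar GMG)$. Therefore
$$0\preceq(I+\tfrac12M\bar G)^*\,G\,(I+\tfrac12M\bar G)=G+\mathcal LM+\tfrac14\bar GMGM\bar G .$$
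It follows that $G+E\succeq-B$, where $B=|E_1|+\frac14\bar GMGM\bar G\succeq0$. Compressing to the negative spectral subspace of $G+E$ gives $\operatorname{Tr}(G+E)_-\le\operatorname{Tr}B$.

Since $\bar G^2\preceq2\bar G$ and $\operatorname{Tr}(\bar GMGM)=q(M)\le1$,
$$\operatorname{Tr}B\le\|E_1\|_1+\tfrac12q(M)\le\|E_1\|_1+\sqrt{q(M)}=N(E).\qquad ∎$$

### E. Proof of Lemma 5

**Step 1. An identity for eigenvalue counts.** Let $A$ and $B$ be bounded, positive, and boundedly invertible. Put $C=B^{-1/2}AB^{-1/2}$. Then $A-B$ is congruent to $C-I$, and $B^{-1}-A^{-1}$ is congruent to $I-C^{-1}$. Invertible congruence preserves the maximal dimension of a subspace on which a form is positive definite. Hence
$$\#(A-B>0)=\#(B^{-1}-A^{-1}>0). \tag{8}$$

Take $A=I+\rho/c$ and $B=2I+\sigma/c$. Then $Z_c-\frac12I=B^{-1}-A^{-1}$, so (8) gives $\#(Z_c>\frac12)=\#(\rho-\sigma>c)$. The integral of this count is $\operatorname{Tr}(\rho-\sigma)_+=D$.

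**Step 2. Moving the threshold.** Let $P$ be the spectral projection of $B$ above $1/\theta$. It has finite rank $\#(\sigma>c(\theta^{-1}-2))$, and $\theta^2I\preceq\theta B^{-1}+\theta^2P$. By the min–max principle and (8),
$$\begin{aligned}
\#(Z_c>\tfrac12-\theta^2)&\le\#\big((1+\theta)B^{-1}-A^{-1}>0\big)+\operatorname{rank}P\\
&=\#\big((1+\theta)\rho-\sigma>(1-\theta)c\big)+\#\big(\sigma>c(\theta^{-1}-2)\big).
\end{aligned}$$
We have $\operatorname{Tr}((1+\theta)\rho-\sigma)_+\le D+\theta$. The integral over $c$ is therefore at most
$$\frac{D+\theta}{1-\theta}+\frac\theta{1-2\theta}\le D+4\theta .$$

**Step 3. The second moment.** The cross term in $\operatorname{Tr}Z_c^2$ is nonpositive, since a product of two positive operators has nonnegative trace. Also $\int_0^\infty f(x/c)^2dc=x$ for $x\ge0$. Hence $\int_0^\infty\operatorname{Tr}Z_c^2\,dc\le1+\frac14\cdot\frac12=\frac98$. ∎

### F. Proof of Lemma 6

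We may assume that $1/\delta$ is an integer. Put $\theta=\delta/8$.

**Step 1. Replacing the count by a polynomial.** Let $h$ equal $0$ below $\frac12-\theta^2$, equal $1$ above $\frac12$, and be linear in between. Lemma 5 gives
$$D\le\int_0^\infty\operatorname{Tr}h(Z_c)\,dc\le D+4\theta .$$
The function $h(x)/x^2$, extended by zero at the origin, is bounded by $5$ and is $O(\theta^{-2})$-Lipschitz on $[-1,1]$. Its Bernstein polynomial $p$ of some degree $k_0=O(\theta^{-6})$ approximates it uniformly within $\theta$. The coefficients of $p$ are rational, with absolute sum at most $5\cdot2^{k_0}$. By the second-moment bound in Lemma 5,
$$\Big|\int_0^\infty\operatorname{Tr}\big(Z_c^2p(Z_c)\big)dc-D\Big|\le6\theta . \tag{9}$$

Expand the powers of $Z_c$. The integral in (9) becomes a linear combination of $2^{O(k_0)}$ integrals
$$\mathcal I=\int_0^\infty\operatorname{Tr}\big(f(\omega_1/c)\cdots f(\omega_k/c)\big)dc,\qquad 2\le k\le k_0+2,$$
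whose coefficients have absolute sum $2^{O(k_0)}$. Each integral converges absolutely, by Cauchy–Schwarz applied to the first two factors. It suffices to compute each $\mathcal I$ to accuracy $\beta=\theta2^{-O(k_0)}$.

**Step 2. Removing the scale $c$.** Put $v(z)=1/(2\sin\pi z)$. Mellin inversion of $\int_0^\infty x^{-z-1}f(x)\,dx=\pi/\sin\pi z$ gives
$$f(x)=\int_{\mathbb R}v(\tfrac1k+it)\,x^{1/k+it}\,dt,\qquad x\ge0 .$$
With $\omega_j/c$ in place of $x$, this integral converges in the Schatten $k$-norm. Write $z_j=1/k+it_j$ and $c=e^u$. Then
$$c\operatorname{Tr}\prod_jf(\omega_j/c)=\int_{\mathbb R^k}e^{-iu\sum_jt_j}\,\Gamma(z)\prod_jv(z_j)\,dt . \tag{10}$$

Hölder's inequality gives $|\Gamma|\le1$. The function $\Gamma$ is continuous, and $v$ decays exponentially on the line of integration. Thus the integral of $\Gamma\prod_jv(z_j)$ over the slice $\sum_jt_j=s$ is a continuous, integrable function of $s$. Its Fourier transform is (10), which is integrable in $u$ by Step 1. Fourier inversion at $s=0$ yields
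$$\mathcal I=2\pi\int_{\mathbb R^{k-1}}\Gamma(z)\prod_{j=1}^kv(z_j)\,dt_1\cdots dt_{k-1},\qquad t_k=-\sum_{j<k}t_j . \tag{11}$$

**Step 3. Discretizing the integral.** The bound $|\Gamma|\le1$ holds throughout the region $\sum_jz_j=1$, $\operatorname{Re}z_j>0$, by Hölder's inequality with exponents $1/\operatorname{Re}z_j$. In this region $\Gamma$ is holomorphic, because it is a bounded pointwise limit of the corresponding functions for finite-rank spectral truncations.

For $|\operatorname{Re}z-1/k|\le1/(2k)$, we have
$$|\sin\pi z|\ge\sin(\pi\operatorname{Re}z)\cosh(\pi\operatorname{Im}z),\qquad\text{so}\qquad |v(z)|\le ke^{-\pi|\operatorname{Im}z|}.$$
The integrand of (11) is therefore bounded by $k^ke^{-\pi\sum_{j<k}|t_j|}$. Cauchy's estimate on discs of radius $1/(2k)$ bounds each of its first partial derivatives by $2k^{k+1}$.

Restrict (11) to a cube of side $\mathrm{poly}(k,\log(1/\beta))$ and take a Riemann sum with dyadic mesh $2^{-\mathrm{poly}(k,\log(1/\beta))}$. The two bounds make the error at most $\beta/2$. The sum has $2^{\mathrm{poly}(1/\delta)}$ terms. Evaluating each word trace and weight to accuracy $2^{-\mathrm{poly}(1/\delta)}$ adds at most $\beta/2$. Together with (9), the total error is at most $7\theta\le\delta$. ∎

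### G. Proof of Lemma 7

**Step 1. Complex powers.** Consider a Gaussian state $\omega$ with parameters $(m,V)$, and let $J$ be the matrix associated with this $V$. By Williamson's theorem [1], $\omega$ is related by a Gaussian unitary to a product of thermal states $(1-x_i)x_i^{\hat n_i}$, where $\hat n_i$ is a number operator. Here $x_i=x(j_i)$, where $x(j)=(1-j)/(1+j)$ and $j_1,\dots,j_n\in(0,1]$ are the positive eigenvalues of $J$.

For one mode,
$$\chi^R_{y^{\hat n}}(\xi)=\frac1{1-y}\exp\Big(-\frac{1+y}{4(1-y)}\|\xi\|^2\Big).$$
This is the thermal-state formula for $0\le y<1$, and it extends analytically to $|y|<1$. Taking $y=x_i^z$ and undoing the Gaussian unitary gives
$$\chi^R_{\omega^z}(\xi)=\Big(\prod_{i=1}^n\frac{(1-x_i)^z}{1-x_i^z}\Big)\exp\big(im^\top\xi-\tfrac12\xi^\top V_z\xi\big), \tag{12}$$
where
$$V_z=V^{1/2}g_z(|J|)V^{1/2},\qquad g_z(j)=j\,\frac{1+x(j)^z}{1-x(j)^z}.$$
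For $\operatorname{Re}z=1/k$, we have $1-|x(j)^z|\ge(1-x(j))/k\ge j/k$. Consequently,
$$|g_z(j)|\le2k,\qquad \operatorname{Re}g_z(j)\ge j^2/(2k). \tag{13}$$

**Step 2. Products.** For operators with Schwartz characteristic functions, Weyl inversion and the Weyl relations give
$$\operatorname{Tr}(A_1\cdots A_k)=\frac1{(2\pi)^{n(k-1)}}\int\prod_{j=1}^k\chi^R_{A_j}(\xi_j)\,\exp\Big(-\frac i2\sum_{j<l}\xi_j^\top\Omega\xi_l\Big)d\xi_1\cdots d\xi_{k-1},$$
with $\xi_k=-\sum_{j<k}\xi_j$. Substitute (12), using $(\sigma/2)^z=2^{-z}\sigma^z$. Apart from the explicit scalar factors, the result is a Gaussian integral in dimension $d=2n(k-1)$:
$$(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-u^\top Qu/2+iy^\top u}\,du=(\det Q)^{-1/2}e^{-y^\top Q^{-1}y/2}.$$
Here $y$ is real, and $Q$ is complex symmetric with $\operatorname{Re}Q\succ0$ by (13). Integrating one coordinate at a time fixes the square root. It is the product of the principal square roots of the elimination pivots, all of which have positive real part.

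**Step 3. Precision.** Let $\mathrm{poly}$ denote a polynomial in the quantities listed in the lemma. Since the input is rational, the eigenvalues of $V$ and $|J|$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. By Step 1, the scalar factors and the entries of $Q$ and $y$ are bounded by $2^{\mathrm{poly}}$, and $\operatorname{Re}Q\succeq2^{-\mathrm{poly}}I$. Differentiating under the integral shows that its sensitivity to $Q$ and $y$ is at most $2^{\mathrm{poly}}$.

On $[0,1]$, the function $x^z$ is Hölder continuous with exponent $1/k$ and constant $k|z|$. Hence $g_z$ and the scalar factors are Hölder with exponent $1/k$ and constant $2^{\mathrm{poly}}$ on the relevant range. The same holds for the corresponding functions of Hermitian matrices. This follows from the identity
$$\|g(A)-g(B)\|_F^2=\sum_{r,s}|g(\alpha_r)-g(\beta_s)|^2\,|\langle u_r,u'_s\rangle|^2$$
and Jensen's inequality, where $(\alpha_r,u_r)$ and $(\beta_s,u'_s)$ are the eigenpairs of $A$ and $B$.

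Polynomially many bits therefore suffice throughout, including when some modes are pure. Hermitian diagonalization, elementary functions, and Gaussian elimination can all be carried out to this precision in polynomial time. ∎
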